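# Robust Shortest Paths with Two Uncertain Multiplicative Cost Coefficients in $O(n^{21/4+\varepsilon})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the robust shortest path problem in which each arc cost is a product of two nonnegative uncertain factors, with positive integer budgets of uncertainty $\Gamma_u$ and $\Gamma_v$. For a simple directed graph with $n$ nodes and $m$ arcs, Kwon, Lee and Berglund solve it through $O(m^2)$ shortest path problems, in $O(n^6)$ time. For every fixed $\varepsilon>0$, we give a deterministic exact algorithm that uses $O(m^{2+\varepsilon}n^{5/4})$ arithmetic operations, whatever the budgets. This lowers the bound in terms of $n$ to $O(n^{21/4+\varepsilon})$. Two variants use $O(m^{2+\varepsilon}n\min\{\Gamma_u,\Gamma_v\})$ and $O(m^{5/2+\varepsilon}\Gamma_u\Gamma_v)$ operations. For bounded budgets, the latter is an improvement at every density. We also reduce the minimum-weight 5-clique problem to the case $\Gamma_u=\Gamma_v=3$.

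**Keywords:** robust shortest path; budgeted uncertainty; parametric shortest path; network contraction

## 1 Introduction

Let $G(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs. Let $\mathcal P$ be the nonempty set of paths from an origin $o$ to a destination $o'$. We consider the problem

$$Z^*=\min_{P\in\mathcal P}\ \max_{u\in U,\,v\in V}\ \sum_{e\in P}(p_e+q_eu_e)(c_e+d_ev_e),\tag{1}$$

where

$$U=\Big\{u\in[0,1]^{\mathcal A}:\sum_eu_e\le\Gamma_u\Big\},\qquad V=\Big\{v\in[0,1]^{\mathcal A}:\sum_ev_e\le\Gamma_v\Big\}.$$

The data $p_e,q_e,c_e,d_e$ are nonnegative, and the budgets $\Gamma=(\Gamma_u,\Gamma_v)$ are positive integers. We delete the nodes that cannot be reached from $o$, so that $n-1\le m\le n^2$. Running times count arithmetic operations and comparisons.

With one uncertain factor, $m+1$ shortest path problems suffice, as shown by Bertsimas and Sim [4]. Lee and Kwon [13] roughly halved this number, and Hansknecht, Richter and Stiller [8] developed accelerations for large networks. Kwon, Lee and Berglund [12] introduced problem (1) for routing hazardous materials, where the factors are the probability and the consequence of an accident. They enumerate $O(m^2)$ values of two dual variables and solve a shortest path problem for each. This takes $O(n^6)$ time [12, Theorem 3], or $O(m^2(m+n\log n))$ time with Fibonacci heaps. We know of no later polynomial improvement; see [7] for a survey of the area.

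We use the same kind of enumeration, but share the work among the subproblems. For every fixed $\varepsilon>0$, we solve (1) deterministically in time

$$O\Big(m^{2+\varepsilon}\cdot\min\big\{\,n^{5/4},\ \ n\min\{\Gamma_u,\Gamma_v\},\ \ \sqrt m\,\Gamma_u\Gamma_v\big\}\Big).\tag{2}$$

This is polynomially faster than [12] when $m\ge n^{5/4+\delta}$, and also when $\Gamma_u\Gamma_v\le m^{1/2-\delta}$, for any fixed $\delta>0$. It gives no improvement for very sparse graphs with large budgets.

Several ingredients come from earlier work. Recursive contraction of a graph to the arcs that are about to change follows Eppstein [6]. Hub nodes that meet all long shortest paths are due to Ullman and Yannakakis [17], and we select them greedily, level by level, as Karczmarz and Sankowski [9] do. Bounding the number of pieces of a parametric distance by its integer slopes goes back to Karp and Orlin [10].

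The difficulty in (1) is that all arc weights may move with both dual variables, and the distances are neither convex nor concave. We subtract a common convex function and count the gradients of a concave envelope. This is a discrete relative of the Alexandrov–Bakelman–Pucci argument [5].

Section 2 recalls the dual form of the problem. Section 3 develops the contraction approach and proves the last two bounds in (2). Section 4 proves the first. Section 5 compares the bounds with [12] and gives the reduction from 5-clique.

## 2 The Robust Problem

Put $\alpha_e=q_ec_e$, $\beta_e=p_ed_e$ and $\gamma_e=q_ed_e$. For $\theta=(\theta_u,\theta_v)\in\mathbb R^2$, define

$$w_e(\theta)=p_ec_e+\max\{0,\ \alpha_e-\theta_u,\ \beta_e-\theta_v,\ \alpha_e+\beta_e+\gamma_e-\theta_u-\theta_v\}.\tag{3}$$

Write $w_W$ for the total weight of a walk $W$, and let $D(\theta)=\min_{P\in\mathcal P}w_P(\theta)$. We start from the following result, in which (3) collects the cases of [12, Lemma 3].

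**Lemma 1** ([12, Lemmas 1–3 and Theorem 1]). *The worst-case cost of a path $P$ in (1) equals $\min_{\theta\ge0}\{\Gamma\cdot\theta+w_P(\theta)\}$.*

Let $\lambda_1(\theta)=\theta_u$, $\lambda_2(\theta)=\theta_v$ and $\lambda_3(\theta)=\theta_u+\theta_v$. Each arc $e$ has two *thresholds* in each of three families:

- family 1: $\alpha_e$ and $\alpha_e+\gamma_e$;
- family 2: $\beta_e$ and $\beta_e+\gamma_e$;
- family 3: $\alpha_e+\beta_e+\gamma_e$, listed twice.

Sort family $f$ as $\tau_{f,1}\le\dots\le\tau_{f,2m}$. A threshold $\tau$ of family $f$ defines the line $\lambda_f=\tau$, and $w_e$ is affine on each face of the arrangement of its own lines.

Let $\Theta$ be the set of vertices, in the nonnegative quadrant, of the arrangement of all threshold lines and the two axes. Then $|\Theta|=O(m^2)$. On each closed face in the quadrant, $\Gamma\cdot\theta+D(\theta)$ is concave and nonnegative, so it is minimized at a vertex. Hence, as in [12, Theorem 2],

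$$Z^*=\min_{\theta\in\Theta}\{\Gamma\cdot\theta+D(\theta)\}.\tag{4}$$

At a given $\theta$, order the walks between two nodes by weight, then by number of arcs, then lexicographically. Call the first walk *best*. A best walk is a path, and its subpaths are best. For the analysis, fix a minimizer $\theta^*$ of (4).

**Lemma 2.** *There are an open disc $\mathcal O\subset\theta^*+(0,1)^2$ and a path $P^*\in\mathcal P$ with the following properties.*

1. *For $\theta\in\mathcal O$, we have $\tau_{f,k}\le\lambda_f(\theta)$ if and only if $\tau_{f,k}\le\lambda_f(\theta^*)$.*
2. *$P^*$ is best throughout $\mathcal O$ and shortest at $\theta^*$.*
3. *Every subpath $W$ of $P^*$ satisfies $-\nabla w_W\le\Gamma$ on $\mathcal O$.*

*Proof.* For small $\delta>0$, the square $\theta^*+(0,\delta)^2$ satisfies property 1 and meets no threshold line. By continuity, we may also assume that a path that is shortest somewhere in this square is shortest at $\theta^*$. All path weights are affine on the square. Choose $\mathcal O$ in it, avoiding the finitely many lines on which two distinct such affine functions agree. One path $P^*$ is then best throughout $\mathcal O$.

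For property 3, write

$$w_e(\theta)=p_ec_e+(\beta_e-\theta_v)^++(\kappa_e(\theta_v)-\theta_u)^+,$$

where $\kappa_e(t)=\max\{\alpha_e,\alpha_e+\beta_e+\gamma_e-t\}-(\beta_e-t)^+$ is nonincreasing. If $\partial w_e/\partial\theta_u=-1$ at $\theta\in\mathcal O$, then $\theta_u^*<\theta_u\le\kappa_e(\theta_v)\le\kappa_e(\theta_v^*)$. So the right derivative of $w_e$ in $\theta_u$ is also $-1$ at $\theta^*$. Since $\theta^*$ minimizes $\Gamma\cdot\theta+w_{P^*}(\theta)$ over $\theta\ge0$, at most $\Gamma_u$ arcs of $P^*$ have this property. The other coordinate is symmetric. □

## 3 A Network Contraction Approach

We divide the $\theta$-plane into successively smaller cells. In each cell, we replace $G$ by a smaller network whose arcs represent walks.

Fix a small constant $\eta>0$, and put $r=\lceil m^\eta\rceil$ and $\Lambda=\lceil\ln^2m\rceil$. We write $x\lesssim y$ if $x=O(r^ky)$ for an absolute constant $k$. The constant in the $O$ may depend on $\eta$. There will be $O(1/\eta)$ levels, so a loss of $O(\Lambda)$ per level is a total loss of $O(r)$. Choosing $\eta$ small enough turns a bound $\lesssim y$ into $O(m^\varepsilon y)$. We may assume that $m$ exceeds a constant depending on $\eta$.

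We use three standard deterministic tools.

- **Hitting sets.** Consider polynomially many (in $m$) subsets of a set $T$, each of size at least $k$. The greedy algorithm finds at most $\Lambda|T|/k$ elements that meet all of them, in near-linear time; see [9].
- **Planar geometry.** The lower envelope of $s$ affine functions of two variables can be built in $O(s\log s)$ time [15], and then evaluated in $O(\log s)$ time per point [11]. Two planar subdivisions of total size $s$, whose overlay has size $s'$, can be overlaid in $O((s+s')\log s)$ time [3, Chapter 2].
- **Sequences.** A family of sequences of polynomial length can be maintained under nondestructive concatenation, splitting and equality tests, in polylogarithmic time per operation [14]. We store walks in this way and compare them lexicographically by binary search.

### 3.1 Cells and Labels

Let $R$ be a positive integer. The *strip* $(f,i)$ of *width* $R$ is the set of points $\theta$ such that

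$$iR\le\big|\{k:\tau_{f,k}\le\lambda_f(\theta)\}\big|<(i+1)R.$$

A *cell* $Q$ is a nonempty intersection of strips $(1,i_1)$, $(2,i_2)$ and $(3,i_3)$. A small increase of both coordinates keeps a point in its cell, so every cell has an interior. With $A=2m/R+1$, the cells therefore correspond to the faces of an arrangement of $O(A)$ lines, and there are $O(A^2)$ of them. By Lemma 2, $\theta^*$ and $\mathcal O$ lie in one cell.

An arc is *near* the strip $(f,i)$ if it owns a threshold $\tau_{f,k}$ with $(i-1)R<k\le(i+2)R$. It is near a cell if it is near one of the cell's three strips. At most $3R$ arcs are near a strip. If $R'$ divides $R$, each strip or cell of width $R'$ lies in a *parent* of width $R$, and an arc near it is also near the parent.

In the following sums, omit the terms whose threshold index is outside $\{1,\dots,2m\}$:

$$\Phi(\theta)=\sum_f\sum_k(\lambda_f(\theta)-\tau_{f,kR})^+,$$

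$$\Delta_Q(\theta)=\sum_f\Big[\sum_{k\ge i_f+2}(\lambda_f(\theta)-\tau_{f,kR})^++\sum_{k\le i_f-1}(\tau_{f,kR}-\lambda_f(\theta))^+\Big].$$

On $Q$, the convex function $\Phi$ agrees with an affine function $\phi_Q$, whose gradient is $(i_1+i_3,\,i_2+i_3)$. The difference $\Phi-\phi_Q$ is the sum defining $\Delta_Q$, with its ranges extended to $k\ge i_f+1$ and $k\le i_f$. Thus

$$\Phi-\phi_Q\ge\Delta_Q\ge0,\qquad\text{and}\qquad\Phi-\phi_Q>0\ \text{ outside the closure of }Q.\tag{5}$$

**Lemma 3.** *Let $Q$ be a cell of width $R$.*

1. *If $e$ is not near $Q$, then $w_e$ agrees on $Q$ with an affine function $\ell$, and $w_e\le\ell+2\Delta_Q$ on $\mathbb R^2$.*
2. *If $\rho$ divides $R$ and $Q'\subseteq Q$ is a cell of width $R/\rho$, then $\Delta_Q\le\Delta_{Q'}/\rho$.*

*Proof.* For part 1, no line of $e$ meets the interior of $Q$, so $\ell$ exists. Follow a segment from a generic interior point of $Q$ to $\theta$. The gradients of $w_e$ lie in $\{0,-1\}^2$. By continuity, crossing a line $\lambda_f=\tau$ of $e$ therefore changes the current affine piece by $0$ or $\pm(\lambda_f-\tau)$. Hence $w_e(\theta)-\ell(\theta)$ is at most the sum of $|\lambda_f(\theta)-\tau|$ over the crossed lines. Each summand is at most the term of $\Delta_Q$ with $k=i_f+2$ or $k=i_f-1$, and there are at most two summands per family.

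For part 2, consider a term $(\lambda_f-\tau_{f,kR})^+$ of $\Delta_Q$. The sum $\Delta_{Q'}$ contains $\rho$ terms of the same kind with threshold index in $((k-1)R,kR]$, and each is at least as large. For a term $(\tau_{f,kR}-\lambda_f)^+$, use the indices in $[kR,(k+1)R)$. No term of $\Delta_{Q'}$ is used twice. □

A *label* $X=(Q,W,\ell)$ consists of a cell, a walk, and an affine function equal to $w_W$ on $Q$. It is *$C$-flat* if $w_W\le\ell+C\Delta_Q$ on $\mathbb R^2$. Flatness constants add when labels of one cell are concatenated.

The *slope* of a label is $-\nabla\ell$. Its coordinates are integers between $0$ and the number of arcs of $W$. We immediately discard any label whose slope exceeds $\Gamma$ in some coordinate. Call a label *essential* if its cell contains $\mathcal O$ and its walk is a subpath of $P^*$. By Lemma 2, this rule never discards an essential label.

We next define how to *filter*, with a positive integer parameter $C$, a collection of $(C-1)$-flat labels whose cells have the same width. For each ordered pair $(a,b)$ of nodes, form the concave function

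$$E_{ab}=\min_{(Q,W,\ell)}\ (\ell-C\phi_Q).\tag{6}$$

The minimum is over the labels from $a$ to $b$ in *all* cells. Among labels that contribute the same function, keep one with the fewest arcs, breaking ties lexicographically.

The *region* of a remaining label is the set of points of its own cell at which it attains (6). We clip regions to a fixed square containing $\Theta+[0,1]^2$, so they are convex polygons. A label survives if its region has an interior.

**Lemma 4.** *An essential label survives filtering, and its region contains $\mathcal O$.*

*Proof.* Let $(Q,W,\ell)$ be essential, and let $(Q',W',\ell')$ have the same ends. On $\mathcal O$, flatness and (5) give

$$\ell'-C\phi_{Q'}\ \ge\ w_{W'}-C\Phi+(\Phi-\phi_{Q'})\ \ge\ w_W-C\Phi\ =\ \ell-C\phi_Q.$$

Equality at a point of $\mathcal O$ forces $Q'=Q$ and equal walk weights. The tie rule then selects $W$, because $W$ is best. □

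The next lemma will bound both the number of surviving labels and the work of concatenating them. For positive integers $h$ and $C$, put $h_u=\min\{h,\Gamma_u\}$, $h_v=\min\{h,\Gamma_v\}$, and

$$N_0=(h+CA)^2,\qquad N_1=A^2C(h+C)+A(h+C)^2,\qquad N_2=A^2h_uh_v.\tag{7}$$

Note that $N_0=O(N_1)$.

**Lemma 5.** *Let $C'\le3C$ be a positive integer, and let*

$$\mathcal V(Q)=\{\sigma+C'\nabla\phi_Q:\ \sigma\in\mathbb Z^2,\ 0\le\sigma\le(2h_u,2h_v)\}.$$

*With $Q$ ranging over cells and $S$ over strips of width $R$,*

$$\Big|\bigcup_Q\mathcal V(Q)\Big|=O(N_0),\qquad\sum_S\Big|\bigcup_{Q\subseteq S}\mathcal V(Q)\Big|=O(N_1),\qquad\sum_Q|\mathcal V(Q)|=O(N_2).$$

*Proof.* All the vectors are integral and lie in a square of side $O(h+CA)$. This gives the first bound, and the third is immediate.

For the second, fix a family $f$ and let $g=\lceil h/C\rceil$. Group the cells by $i_f$ and by the values $\lfloor i_{f'}/g\rfloor$ for the two other families $f'$. The groups correspond to the faces of an arrangement with $O(A)$ lines in one direction and $O(A/g)$ lines in each of two others. So there are $O(A^2/g+A)$ groups. The vectors of one group lie in a square of side $O(h+Cg)=O(h+C)$. Since $g\ge(h+C)/(2C)$, the total is $O(N_1)$. □

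### 3.2 The Contraction Stages

*Level* $j$ has a width $R_j$, a set $H_j$ of nodes called *hubs*, and a node set $T_S$ for each strip $S$ of width $R_j$. The set $T_S$ always contains $o$, $o'$ and both ends of every arc near $S$. We call these its *required* nodes.

The *local terminals* of a cell are the nodes in the sets $T_S$ of its three strips. Its *terminals* are the local terminals together with the hubs. The level also has a collection of labels. Both ends of such a label are terminals of its cell, and none of its interior nodes is.

Let $Q_j$ be the cell of width $R_j$ that contains $\theta^*$. Its terminals cut $P^*$ into *$j$-segments*. A segment that contains an arc near $Q_j$ consists of that arc alone. Level $j$ is *exact* if every $j$-segment is an arc near $Q_j$ or the walk of a level-$j$ label in $Q_j$.

Let $L=4r^2\Lambda$. Stage $j$ builds level $j$, with $R_j=R_{j-1}/r^2$, as follows.

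**Step 0.** Give each cell $Q$ of width $R_j$ the labels of its parent. Add a label for each arc that is near the parent but not near $Q$. Filter the whole collection to obtain $F_1$.

**Step 1.** For $k=2,\dots,L$, take every pair of labels $X\in F_{k-1}$ from $a$ to $z$ and $Y\in F_1$ from $z$ to $b$ that lie in the same cell and whose regions have a common interior point. Concatenate each pair, and filter the results to obtain $F_k$. Let $F=F_1\cup\dots\cup F_L$.

**Step 2.** For each strip $S$ with parent $S^-$, consider the labels of $F$ that lie in cells of $S$ and visit at least $r^2\Lambda$ distinct nodes of $T_{S^-}$. Greedily choose a subset of $T_{S^-}$ that meets them all, and add the required nodes to obtain $T_S$. Likewise, choose $H_j\subseteq H_{j-1}$ to meet every label of $F$ that visits at least $r^2\Lambda$ distinct nodes of $H_{j-1}$.

**Step 3.** Keep as level-$j$ labels the members of $F$ whose ends are new terminals and whose interior nodes are not.

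Suppose the level-0 labels are $C_0$-flat for an integer $C_0\ge2r^2$, and put $C_j=(4\Lambda)^jC_0$. By Lemma 3 and induction, the labels of Step 0 are $(C_{j-1}/r^2)$-flat. All labels of stage $j$ are therefore $C_j$-flat, and we filter with parameter $C_j+1$.

Every new terminal is a terminal of the parent cell. Moreover,

$$|T_S|\le|T_{S^-}|/r^2+6R_j+2,\qquad|H_j|\le|H_{j-1}|/r^2.\tag{8}$$

We always start with $|T_S|=O(R_0)$, so $|T_S|=O(R_j)$ at every level.

**Lemma 6.** *If level $j-1$ is exact, then every $j$-segment consists of at most $L$ segments of level $j-1$, and level $j$ is exact.*

*Proof.* Consider $k\le L$ consecutive $(j-1)$-segments, none of which is an arc near $Q_j$. By Lemma 4 and induction on $k$, their concatenation belongs to $F_k$, with a region containing $\mathcal O$.

Suppose a $j$-segment has at least $L$ interior terminals of level $j-1$. Its subpath from the first to the $L$-th of these belongs to $F_{L-1}$. This subpath visits at least $r^2\Lambda$ nodes from one of the four sets that make up the old terminals. Step 2 therefore places a new terminal on it, a contradiction.

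So every $j$-segment has at most $L$ parts. Unless it is a near arc, it belongs to $F$ and is kept in Step 3. □

**Lemma 7.** *Suppose that $|H_{j-1}|\le K$ and that the labels formed in stage $j$ have at most $h$ arcs. Use (7) with $R=R_j$ and $C=C_j+1$, and put*

$$M=K^2N_0+KRN_1+R^2N_2.$$

*Then $|F|\lesssim M$. The stage takes time $\lesssim(K+R)M+I$, where $I$ is the number of level-$(j-1)$ labels.*

*Proof.* Since $L\lesssim1$, it suffices to consider one round $k$.

*Size of the envelopes.* Distinct faces of $E_{ab}$ have distinct gradients. A label in cell $Q$ contributes a function whose negative gradient lies in $\mathcal V(Q)$, with $C'=C$. We apply Lemma 5 in three cases.

- If both ends are hubs, we use its first bound for each of the at most $K^2$ pairs.
- If exactly one end is a hub, the other lies in $T_S$ for a strip $S\supseteq Q$. We use the second bound, with $\lesssim KR$ pairs per strip.
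- Otherwise we use the third bound, with $\lesssim R^2$ pairs per cell.

The envelopes thus have $\lesssim M$ faces in total, and $|F|\lesssim M$. By Euler's formula, and because clipping adds $O(1)$ edges per face, the regions also have $\lesssim M$ edges in total.

*Number of concatenations.* Fix $(a,z,b)$. Let $E$ and $E'$ be the envelopes that define the regions of $F_{k-1}$ for $(a,z)$ and of $F_1$ for $(z,b)$. The function

$$\Psi=E+E'-\Phi$$

is a sum of three concave functions. If the regions of $X$ and $Y$ overlap in a cell $Q$, then on an open set

$$\Psi=\ell_X+\ell_Y-(2C+1)\phi_Q.$$

The negative gradient of this function lies in $\mathcal V(Q)$, with $C'=2C+1$.

Suppose that two triples $(Q,X,Y)$ give the same gradient. Their affine functions both support $\Psi$, so they coincide, and $\Psi$ is affine on the convex hull of the two open sets. Each concave summand of $\Psi$ must then be affine there. By (5) the two cells are equal, and by the tie rule so are the labels.

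Hence the gradient determines the triple. Apply Lemma 5 as above, according to whether three, two, or fewer of $a,z,b$ are hubs. The total number of concatenations is

$$\lesssim K^3N_0+K^2RN_1+(K+R)R^2N_2\ \le\ (K+R)M.\tag{9}$$

*Finding the concatenations.* For fixed $(a,z,b,Q)$, we overlay two families of convex polygons, each with disjoint interiors. Suppose they have $s$ edges and $t$ overlapping pairs.

Fix a polygon of the first family, and join each of its edges to the polygons of the second family whose interiors that edge meets. This bipartite graph is planar, so it has at most twice as many edges as vertices. Each incidence accounts for at most two crossings. Summing over the first family shows that the overlay has size $O(s+t)$, so it is found in near-linear time.

Each region is read at most once for each choice of the third terminal, and there are $\lesssim K+R$ choices. Together with (9), this bounds the time of Step 1.

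Finally, a cell has at most $r^6$ children, which accounts for Step 0. The old terminals on a label of $F$ are the at most $L+1$ ends of its parts. We store this list with the label, so Steps 2 and 3 also fit within the bound. □

### 3.3 Complexity in Terms of the Budgets

We finish with the following *evaluation*. For each cell of the last level and each ordered pair of terminals, build the lower envelope of the functions $\ell$ of its labels. For each $\theta\in\Theta$, find its cell and run Dijkstra's algorithm on its terminals. Use the near arcs with weights $w_e(\theta)$, and one arc for each envelope with its value at $\theta$.

Every arc used represents a walk of $G$ with its true weight. The distance found is therefore at least $D(\theta)$. If the level is exact, it equals $D(\theta^*)$ at $\theta^*$. Choose the $\theta$ that minimizes this distance plus $\Gamma\cdot\theta$, expand its walk, and remove cycles. By Lemma 1 and (4), the resulting path is optimal.

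**Theorem 1.** *For every fixed $\varepsilon>0$, problem (1) can be solved deterministically in time $O(m^{2+\varepsilon}n\min\{\Gamma_u,\Gamma_v\})$, and also in time $O(m^{5/2+\varepsilon}\Gamma_u\Gamma_v)$.*

*Proof.* In both cases we use no hubs and continue until the width is $1$. Each cell then has $O(1)$ terminals, so the evaluation takes time $\lesssim m^2$ once its envelopes are built. By Lemma 7, apart from reading its input, a stage of width $R$ takes time

$$\lesssim R^3N_2\lesssim m^2R\,h_uh_v.\tag{10}$$

For the first bound, let $R_0$ be the least power of $r^2$ that is at least $n$, and let $T_S=\mathcal N$. The level-0 labels of a cell are the arcs not near it. This level is exact, admits $C_0=2r^2$, and has $\lesssim m^3/n^2\le m^2$ labels. In stage $j$ we may take $h=L^j\lesssim n/R_j$. Since $h_uh_v\le h\min\{\Gamma_u,\Gamma_v\}$, the bound follows from (10).

For the second bound, let $R_0$ be the least power of $r^2$ that is at least $\sqrt m$, and let $T_S$ contain only its required nodes. For each cell $Q$ and each of its terminals, run Dijkstra's algorithm on the states (node, slope), with slopes at most $\Gamma$. Use only the arcs not near $Q$, weighted at any one point of $Q$. Use the order of Section 2, and do not extend a walk once it arrives at a terminal.

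The resulting walks that end at terminals and have fewer than $n$ arcs are the level-0 labels. They admit $C_0=2r^2n$. Walks of equal slope are ordered in the same way throughout $Q$, so every 0-segment other than a near arc is found, and the level is exact. This takes time

$$\lesssim(m/R_0)^2\cdot R_0\cdot m\Gamma_u\Gamma_v\lesssim m^{5/2}\Gamma_u\Gamma_v.$$

By (10), each later stage obeys the same bound. □

## 4 An Improvement of the Contraction Approach

For large budgets, the expensive labels are the long ones between two local terminals. We use hubs to keep labels short until the width is about $\sqrt n$. We then remove the hubs, forming only labels that have a hub at one end.

### 4.1 Keeping the Labels Short

Let $J$ be the least integer with $r^{4J}\ge n$. Start with $R_0=r^{4J}$, $H_0=\mathcal N$, and only the required nodes in each $T_S$. The level-0 labels of a cell are the arcs not near it, and $C_0=2r^2$. For $j=1,\dots,J$, perform stage $j$ followed by one more step.

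**Step 4.** Greedily choose $Z_j\subseteq\mathcal N$ to meet every run of $r^j$ consecutive distinct nodes on a level-$j$ label. Add $Z_j$ to each of $H_1,\dots,H_j$. Recompute the labels of levels $i=1,\dots,j$ by Steps 0, 1 and 3, keeping all terminal sets fixed. Discard the level-$i$ labels with more than $r^i$ arcs.

**Lemma 8.** *This procedure builds an exact level $J$ in time $\lesssim m^2n^{5/4}$. The level has $\lesssim n^{3/4}$ hubs, and its labels have $\lesssim n^{1/4}$ arcs.*

*Proof.* We claim that after Step 4 for $j$, the following hold for all $1\le i\le j$:

- (a) every $i$-segment consists of at most $L$ segments of level $i-1$;
- (b) every $i$-segment has at most $r^i$ arcs.

Given (a) and (b), the first paragraph of the proof of Lemma 6 shows, by induction on $i$, that the recomputed levels are exact.

We prove the claim by induction on $j$. Before Step 4, both properties hold for $i<j$. Lemma 6 gives (a) for $i=j$, as well as the exactness of level $j$. Adding $Z_j$ only subdivides segments, and no node of $Z_j$ is interior to a new segment. It therefore preserves (a), and it preserves (b) for $i<j$. Every old $j$-segment with more than one arc was a label. Thus a new $j$-segment cannot have $r^j$ interior nodes, which gives (b) for $i=j$.

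We have $|Z_j|\le\Lambda n/r^j$. With (8), this gives $|H_i|\le4\Lambda n/r^i$ at all times.

Consider any execution of stage $i$, and put $x=r^i\lesssim n^{1/4}$ and $\bar A=mx^2/n$. In Lemma 7 we have

$$K\lesssim n/x,\qquad R\lesssim n/x^2,\qquad A\lesssim\bar A,\qquad h\lesssim x,\qquad C\lesssim1.$$

Since $x\lesssim\bar A$, it follows that $N_0\lesssim\bar A^2$, $N_1\lesssim\bar A^2x$ and $N_2\lesssim\bar A^2x^2$. Hence $M\lesssim m^2x^2$, and

$$(K+R)M\lesssim m^2nx\lesssim m^2n^{5/4}.$$

Listing and hitting the runs in Step 4 takes time $\lesssim Mx^2\lesssim m^2n$. Level 0 has $\lesssim m^2$ labels, and there are $O(J^2)$ executions of stages in all. □

### 4.2 Removing the Hubs

For $j=J+1,J+2,\dots$, we perform *restricted stages* until $H_j$ is empty. The width and the sets $T_S$ no longer change. A restricted stage differs from Steps 0–3 as follows.

- Step 0 takes only the level-$(j-1)$ labels with an end in $H_{j-1}$.
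- Step 1 runs up to $k=r\Lambda$. It considers only triples $(a,z,b)$ in which $z$ and at least one of $a,b$ belong to $H_{j-1}$.
- Step 2 only chooses $H_j\subseteq H_{j-1}$, to meet every label of $F$ that visits at least $r\Lambda$ distinct nodes of $H_{j-1}$.

Now $C_j=r\Lambda C_{j-1}$ is a valid flatness constant, and we again filter with $C_j+1$. Since $|H_j|\le|H_{j-1}|/r$, there are $O(1/\eta)$ restricted stages. We save the collection $F$ of each one.

**Lemma 9.** *Let $W$ be a subpath of $P^*$ between consecutive local terminals of $Q_J$. Then $W$ is an arc near $Q_J$, a level-$J$ label in $Q_J$, or a concatenation of two saved labels in $Q_J$.*

*Proof.* If no interior node of $W$ lies in $H_J$, then $W$ is a $J$-segment and Lemma 8 applies. Otherwise $W$ contains no near arc. Let $j\ge J$ be the last index for which $H_j$ contains an interior node of $W$.

We show that, for $J\le i\le j$, the $i$-segments of $W$ are level-$i$ labels. For $i=J$, this is exactness. Suppose it holds for some $i\le j$.

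All interior terminals of $W$ are hubs. So every proper subpath of $W$ made of $i$-segments has an end in $H_i$, and its parts are joined at nodes of $H_i$. By Lemma 4 and induction on the number of parts, stage $i+1$ saves every such subpath with at most $r\Lambda$ parts.

As in Lemma 6, Step 2 now ensures that no $(i+1)$-segment of $W$ has $r\Lambda$ interior nodes in $H_i$. Each therefore has at most $r\Lambda$ parts. If $i<j$, these segments are proper subpaths of $W$, so they become level-$(i+1)$ labels. If $i=j$, then $W$ itself is an $(i+1)$-segment. Cutting it at an interior node in $H_j$ gives two saved labels. □

We can now prove the main result.

**Theorem 2.** *For every fixed $\varepsilon>0$ and all positive integer budgets, problem (1) can be solved deterministically in time $O(m^{2+\varepsilon}n^{5/4})$. In particular, it can be solved in time $O(n^{21/4+\varepsilon})$.*

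*Proof.* Build level $J$ as in Lemma 8 and perform the restricted stages. In restricted stage $j$, put $y=r^{j-J}$ and $\bar A=m/\sqrt n$. Each such stage multiplies the bounds on length and flatness by $r\Lambda$. Therefore

$$K\lesssim n^{3/4}/y,\qquad R\lesssim\sqrt n,\qquad A\lesssim\bar A,\qquad h\lesssim n^{1/4}y,\qquad C\lesssim y.$$

Since $n^{1/4}\lesssim\bar A$, we obtain $N_0\lesssim\bar A^2y^2$ and $N_1\lesssim\bar A^2y^2n^{1/4}$.

We repeat the count of Lemma 7. Every triple now contains at least two hubs, so the last term on the left of (9) is absent. The regions for pairs of hubs have $\lesssim K^2N_0$ edges and are read $\lesssim K+R$ times. The other regions have $\lesssim KRN_1$ edges. They are read only $\lesssim K$ times, because the third terminal must be a hub. As $N_0=O(N_1)$, the stage takes time

$$\lesssim K^3N_0+K^2RN_1\lesssim\frac{m^2n^{5/4}}{y}+m^2n^{5/4},$$

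apart from reading the labels already produced.

Finally, perform the evaluation of Section 3.3 on the cells and terminals of level $J$. Use the near arcs, and those level-$J$ labels and saved labels that have a local terminal as an end. By Lemma 9, the network used at $\theta^*$ represents $P^*$, so the evaluation returns an optimal path.

A cell has $\lesssim\sqrt n$ local terminals and $\lesssim n^{3/4}$ terminals. Its network thus has $\lesssim n^{5/4}$ arcs, and the $O(m^2)$ evaluations take time $\lesssim m^2n^{5/4}$ in total. The second statement follows from $m\le n^2$, after halving $\varepsilon$. □

## 5 Comparison with the Existing Approach

Table 1 compares Theorems 1 and 2 with dual variable enumeration.

**Table 1.** Running times, omitting logarithmic factors and $m^\varepsilon$.

| Graph | Budgets | Enumeration [12] | This paper |
|---|---|---|---|
| any | any | $m^3$ | $m^2n^{5/4}$ |
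| any | one bounded | $m^3$ | $m^2n$ |
| any | both bounded | $m^3$ | $m^{5/2}$ |
| $m=\Theta(n^2)$ | any | $n^6$ | $n^{21/4}$ |
| $m=\Theta(n^2)$ | one bounded | $n^6$ | $n^5$ |
| $m=\Theta(n)$ | both bounded | $n^3$ | $n^{5/2}$ |

The following reduction shows what a further improvement for bounded budgets would entail. It adapts the encoding of cliques by layered graphs used by Saha, Vassilevska Williams, Xu and Ye [16] for dynamic shortest paths. The device of avoiding parallel arcs by addition modulo $N$ is theirs.

**Theorem 3.** *Consider a complete 5-partite graph with parts of size $N$ and nonnegative edge weights. Finding a 5-clique of minimum weight reduces in $O(N^2)$ time to one instance of (1) with $21N+2$ nodes, $O(N^2)$ arcs and $\Gamma_u=\Gamma_v=3$.*

*Proof.* Describe a clique by five variables $a,b,a',b',z\in\{0,\dots,N-1\}$. Create 21 layers of $N$ nodes, which represent in order the values of

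$$a,\,b,\,b',\,a',\,a,\,b,\,a',\,b',\,a,\,b,\,z,\,z+a,\,z,\,z+a',\,z,\,b',\,a',\,a,\,b,\,b',\,a'.$$

Sums are taken modulo $N$. Join consecutive layers completely. Join $o$ to the first layer and the last layer to $o'$, at zero cost.

An arc between layers specifies values for two variables, and all ten pairs of variables occur. For each pair, use the corresponding edge weights as nominal costs at its first occurrence, and zero at later ones. Let $B$ exceed ten times the largest edge weight.

In the four steps from $a$ to $b$, give each arc the *key* $\xi=2Na+b$, and call it *fine*. In the two steps adjacent to the layer $z+a$, give each arc the key $\xi=2Na$, and call it *coarse*. Write $\bar\xi=\xi\bmod2N$. Add $B(4N^2-2\xi-\bar\xi)\ge0$ to the nominal cost $p_e$ of each such arc, and put $q_e=4B\xi$, $c_e=1$ and $d_e=0$.

Treat the four steps between $a'$ and $b'$, and the two steps adjacent to $z+a'$, in the same way with the two factors interchanged. The remaining arcs have no uncertainty.

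A path has six arcs whose first factor is uncertain, and the adversary selects the three largest keys. If $\mu$ is a median of the six keys, the cost added by these arcs is $B(24N^2+\pi)$, where

$$\pi=2\sum|\xi-\mu|-\sum_{\text{fine}}\bar\xi$$

is an integer. Let $\delta$ be the distance from $\mu$ to the nearest multiple of $2N$. Since $\bar\xi<N$, we have $\bar\xi\le\delta+|\xi-\mu|$. There are four fine keys and two coarse keys, so

$$\pi\ \ge\ \sum_{\text{fine}}|\xi-\mu|+2\sum_{\text{coarse}}\big(|\xi-\mu|-\delta\big)\ \ge\ 0.$$

If $\pi=0$, all fine keys equal $\mu$, and both coarse keys equal its unique nearest multiple of $2N$. The six arcs then agree on $a$ and $b$. Conversely, such agreement gives $\pi=4b-4b=0$. The same holds for the second factor.

Agreement on $a$ and $a'$ also forces agreement of the three layers representing $z$. A consistent path therefore costs $48N^2B$ plus the weight of its clique. Any other path costs at least $48N^2B+B$. □

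The combinatorial $k$-clique conjecture [1] asserts that combinatorial algorithms cannot detect a $k$-clique in $O(N^{k-\delta})$ time for any $\delta>0$. Here "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication. Under this conjecture, Theorem 3 shows that no such algorithm solves (1) in $O(n^{5-\delta})$ or $O(m^{5/2-\delta})$ time, even when both budgets equal 3. These exponents match Theorem 1. We make no optimality claim for unrestricted algorithms, since Alman and Vassilevska Williams [2] have obtained polynomial savings for weighted clique problems.

## 6 Conclusions

Sharing work among the dual subproblems reduces the time needed for problem (1) from $O(n^6)$ to $O(n^{21/4+\varepsilon})$ for all integer budgets, and to $O(m^{5/2+\varepsilon})$ for bounded budgets. The results are asymptotic, and we have not tested the algorithms numerically. It remains open whether $O(n^{5+\varepsilon})$ time is attainable for all budgets, and whether $O(m^{3-\delta})$ time is attainable on sparse graphs with large budgets.

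## References

[1] A. Abboud, N. Fischer, and Y. Shechter. Faster combinatorial $k$-clique algorithms. *Proceedings of LATIN*, 193–206, 2024.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, 3rd edition, 2008.

[4] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[5] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

[6] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17:237–250, 1994.

[7] C. Filippi, F. Maggioni, and M. G. Speranza. Robust and distributionally robust shortest path problems: A survey. *Computers & Operations Research*, 182:107096, 2025.

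[8] C. Hansknecht, A. Richter, and S. Stiller. Fast robust shortest path computations. *Proceedings of ATMOS*, article 5, 2018.

[9] A. Karczmarz and P. Sankowski. A deterministic parallel APSP algorithm and its applications. *Proceedings of SODA*, 2021. arXiv:2101.02311.

[10] R. M. Karp and J. B. Orlin. Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Applied Mathematics*, 3:37–45, 1981.

[11] D. Kirkpatrick. Optimal search in planar subdivisions. *SIAM Journal on Computing*, 12:28–35, 1983.

[12] C. Kwon, T. Lee, and P. Berglund. Robust shortest path problems with two uncertain multiplicative cost coefficients. *Naval Research Logistics*, 60(5):375–394, 2013.

[13] T. Lee and C. Kwon. A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12:373–378, 2014.

[14] K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 17:183–198, 1997.

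[15] F. P. Preparata and S. J. Hong. Convex hulls of finite sets of points in two and three dimensions. *Communications of the ACM*, 20:87–93, 1977.

[16] B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651, 2024.

[17] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20:100–125, 1991.
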